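# Most Restrictive ALCHOI Shapes for SPARQL CONSTRUCT Results: Existence Is Undecidable in General and Decidable for Guarded Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seifer, Hernández, Lämmel and Staab asked for the most restrictive set of SHACL shapes satisfied by all results of a conjunctive SPARQL CONSTRUCT query, and gave a sound approximation. We study the exact problem for their ALCHOI shapes, with no bound on nesting depth or graph size. Whether a most restrictive finite schema exists is Σ⁰₂-complete, and no algorithm computes one even when its existence is promised. This holds for a single query without input shapes in which only one constructed edge joins variables that are not adjacent in the pattern. Without such edges, existence is decidable and the schema is computable whenever it exists. The positive result covers whole pipelines, cyclic patterns and ALCHOI input schemas. It assumes that output shapes use a fixed finite vocabulary that includes the individual names of the input. As a corollary, uniform interpolant existence is decidable for ALCOI TBoxes, under the unique name assumption and with all individual names retained.

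## 1 Introduction

A SHACL schema tells a developer what to expect of a graph. When the graph is produced by a pipeline of CONSTRUCT queries, one would like to derive its schema from the queries and the input schema alone. Ideally, the derived schema says everything about the results that shapes can say.

Seifer et al. [17] formalize this goal as the problem OutputShapes. They enumerate candidate shapes and filter them with a sound test. Their Simple SHACL has finitely many candidates, so a most restrictive schema always exists. Their larger language of ALCHOI shapes has infinitely many, and they restrict its nesting depth. Without this restriction, even a complete test for single shapes does not tell us when to stop enumerating, or whether stopping is possible.

In this paper, we show that the unrestricted problem has no algorithmic solution. One edge constructed from a join of two edges suffices, even without input shapes. We then solve the problem for *guarded* pipelines, in which two variables linked by a template are already adjacent in the pattern. Such pipelines may filter by arbitrary conjunctive patterns, rename and reverse edges, assign concept names, and add loops and links to named individuals.

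**Outline.** Section 2 fixes the foundations, and Section 3 states the problem and the results. Section 4 gives the reduction behind the negative result. Sections 5 and 6 develop the algorithm. Section 7 discusses related work and Section 8 concludes. All proofs are in the appendix.

## 2 Foundations

### 2.1 Graphs and Shapes

Fix a finite set O of individual names. Every interpretation maps them to distinct nodes, called *named*. A *graph* is a finite interpretation of any size.

Concepts are built from ⊤, concept names and nominals {o} with o ∈ O, using Boolean operations, ∃ρ.C and ∀ρ.C. Here ρ is a role name or its inverse. A *shape* is an inclusion C ⊑ D, and a *schema* is a finite set of shapes. The *depth* of a shape is its quantifier nesting depth. As in [17], output shapes contain no role inclusions, so they are ALCOI inclusions. Input schemas may also contain role inclusions.

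In [17], left-hand sides are *targets* A or ∃ρ.⊤. This makes no difference when input shapes have that form and patterns are nonempty. Graphs without assertions are then outputs. Hence an inclusion C ⊑ D that holds on all outputs is equivalent to the shapes ψ ⊑ ¬C ⊔ D, where ψ ranges over the targets of the output vocabulary.

### 2.2 Queries and Pipelines

A *simple conjunctive CONSTRUCT query* (SCCQ) is an expression H ← P. Its *template* H and *pattern* P are finite sets of atoms A(u) and r(u,v) over variables and individual names. Every variable of H occurs in P. The result on an interpretation has the same nodes, and contains the assertions μ(H) for all matches μ of P.

A *stage* is a finite set of SCCQs whose results are united. A *pipeline* is a finite sequence of stages. By unfolding, each output predicate is defined over the input by a union of conjunctive queries with equalities and individual names.

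**Definition 1 (Guardedness).** A template atom r(x,y) with distinct variables x and y is *unguarded* if no pattern atom contains both. A pipeline is *guarded* if it has no unguarded atom.

For a guarded pipeline, distinct unnamed nodes that are adjacent in the output are also adjacent in the input.

### 2.3 Blocks and Profiles

The *core* of an interpretation is its restriction to the named nodes. The *label* of an unnamed node records its concept names and its edges to and from named nodes. A *block* is a connected component of the unnamed part, with these labels. We view blocks as multigraphs with one edge per role assertion. Distances and cycles ignore directions. Loops and parallel edges count as cycles, and the *girth* is the length of a shortest cycle.

The *0-type* of an unnamed node is its label. Its *(j+1)-type* consists of its label and the set of pairs (ρ, j-type of y), where y is a ρ-neighbour in the same block. We write x ≡_j y for equality of j-types. There are finitely many j-types, each definable by a concept. The *j-profile* of an interpretation consists of its core and the set of j-types that occur in it.

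Nodes of finite blocks are *bisimilar* if all their types agree. Two finite blocks are bisimilar if some node, equivalently every node, of one is bisimilar to a node of the other. The *reduct* of a block identifies bisimilar nodes. A block is *reduced* if it equals its reduct. A graph is reduced if its blocks are reduced and pairwise non-bisimilar. Distinct nodes of a reduced graph differ on some concept.

*Gluing* two disjoint blocks identifies two equally labelled nodes, one from each. Induction on j gives two observations.

- **(O1)** Interpretations with the same j-profile satisfy the same shapes of depth at most j.
- **(O2)** Gluing at nodes of equal j-type preserves the j-type of every node.

### 2.4 Results We Rely On

Guarded negation logic (GNFO) is built from atoms by ∧, ∨, ∃ and negations α ∧ ¬φ, where the atom α contains the free variables of φ. Formulas with at most one free variable may be negated freely. GNFP adds guarded fixpoints, which include monadic fixpoints without parameters.

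**Fact 1.** GNFO with constants has the finite model property and decidable satisfiability ([3]; see [1, Theorem 2.2]). Finite satisfiability of GNFP is decidable [3, 2].

We write MSO for monadic second-order logic. The *m-theory* of a structure is the set of MSO sentences of quantifier rank at most m that it satisfies. A *pointed* block has a distinguished node, its root.

**Fact 2 (Composition; see [13]).** Pointed blocks have at most t(m) different m-theories, for a computable bound t(m). The m-theory of a structure is unchanged if one of its blocks, or a pointed block glued to it at the root, is replaced by one with the same m-theory.

A *cover* of a block A is a block Â with a map onto A that preserves labels and edges, such that the edges above each edge of A form a bijection between the fibres of its ends. Every node of a cover is bisimilar to its image.

**Fact 3 (see [14]).** Every finite block has finite covers of arbitrarily large girth.

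## 3 Formal Problem Statement

An instance consists of an input schema S_in, a pipeline q, a finite set Σ of output concept and role names, and the set O. We require O to contain all individual names of S_in and q. An *output* is the result of q on a graph satisfying S_in, restricted to Σ.

**Definition 2 (Optimal Schema).** Let Th be the set of shapes over Σ and O that hold in every output. A schema S is *optimal* if S ⊆ Th and every graph satisfying S satisfies Th.

Sound schemas are closed under union, so optimality is the minimality condition of [17].

> **Problem OutputShapes.** Given an instance, return an optimal schema or report that none exists.

Substituting the unfolded pipeline into a shape gives a GNFO sentence. By Fact 1, membership in Th is decidable, and the results of q on infinite models of S_in also satisfy Th. Entailment between schemas is likewise decidable, and is the same over graphs as over all interpretations.

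**Example 1 (after [12]).** Let S_in = {A ⊑ B, B ⊑ ∃r.B}, and let q copy A and r. Then Th demands r-paths of every length from each A-node. A long finite path with A only at its first node violates Th, but satisfies its members of small depth. So no optimal schema exists.

**Example 2.** Let S_in and O be empty, let Σ = {r}, and let both template and pattern be {r(x,y), r(y,z), r(z,x)}. The schema expressing ∃r.⊤ ≡ ∃r⁻.⊤ is optimal, since each node of its models is isolated or bisimilar to a loop.

**Theorem 1.** *Consider instances with S_in = ∅, O = ∅ and a single SCCQ that has exactly one unguarded atom, whose variables are at distance two in the pattern.*

1. *Existence of an optimal schema is Σ⁰₂-complete.*
2. *Optimality of the empty schema is Π⁰₁-complete.*
3. *No algorithm returns an optimal schema on all instances that have one.*

*The hardness claims and (3) also hold if output shapes may not use inverse roles, and they hold if output shapes may use both inverse roles and qualified number restrictions.*

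By (2), one cannot even decide whether the results of a query satisfy any nontrivial shape.

**Theorem 2.** *For instances with a guarded pipeline and an arbitrary ALCHOI input schema, it is decidable whether an optimal schema exists. If one exists, it can be computed.*

A *uniform interpolant* of a TBox for a vocabulary is a finite TBox over that vocabulary that entails the same concept inclusions over it [12].

**Corollary 1.** *Under the unique name assumption, it is decidable whether an ALCOI TBox has a uniform ALCOI interpolant for a given finite vocabulary containing all its individual names. If so, one can be computed.*

## 4 Encoding Computations in a Query

**Definition 3 (Two-Head Automaton).** A *two-head automaton* D has an alphabet Γ containing 0 and ⊣. Its finitely many states include acc, rej and an initial state s₀ that is never re-entered. Each state s ≠ acc has a speed n_s ∈ {1,2}. In a step from s, head 1 reads its next letter γ, head 2 reads its next n_s letters η, and the state becomes δ(s,γ,η).

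The state rej is never left. A step with γ = ⊣ leads to acc or rej, and only such steps lead to acc. Both heads start at the beginning of the same infinite word. We write T(D) for the set of numbers t such that D reaches acc after exactly t steps on some word.

**Lemma 1.** *From a Turing machine M with unary inputs one can compute D such that T(D) is empty iff M halts on no input, and finite iff M halts on finitely many inputs.*

We run D on graphs with a role r and concept names Start, Act, Err and L_γ for γ ≠ 0. Add an auxiliary node ∗. The *successors* of a node are its r-successors if it has any, and ∗ otherwise. In particular, ∗ is its own successor.

A node *shows* γ ≠ 0 if it has L_γ. It shows 0 if it has Err or has no L_γ. The node ∗ shows every letter. A node of the graph is *clean* if it satisfies

Act ⊓ ¬Err ⊓ ∃r.⊤ ⊓ ∀r.¬Start.

**Definition 4 (Play).** A *configuration* (s,x,z) consists of a state s, a node x of the graph, and a node z that may be ∗. Moves are possible when x is clean and s ≠ acc. A move chooses a successor x′ of x that shows some γ, and a successor walk z, z₁, …, z_{n_s} whose new nodes show some η. It leads to (δ(s,γ,η), x′, z_{n_s}).

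A *play* from g is a sequence of moves starting at (s₀,g,g). It is *successful* if it is infinite or reaches a configuration whose node x is not clean.

**Definition 5 (The Query q_D).** Consider the following rules. Heads refer to the output and bodies to the input. The subscript of Q ranges over the states and an extra symbol idle.

1. r(x,y) ← e(x,y), Live(x).
2. r(z,z′) ← p(x,z), p′(x,z′), Live(z).
3. Err(x) ← Err(x), and L_γ(x) ← L_γ(x) for γ ≠ 0.
4. Err(x) ← L₀(x), L_γ(x) for γ ≠ 0, and Err(x) ← Q_s(x), Q_{s′}(x) for s ≠ s′.
5. Start(x) ← Q_{s₀}(x), p(x,x).
6. Act(x) ← Act(x), Q_idle(x).
7. Act(x) ← Act(x), e(x,y), Q_{s₀}(y), p(y,y).
8. For each transition δ(s,γ,η) = s′, with the bracketed atoms present only if n_s = 2:

   Act(x) ← Act(x), Q_s(x), e(x,x′), L_γ(x′), Q_{s′}(x′), p′(x,z₁), L_{η₁}(z₁), [e(z₁,z₂), L_{η₂}(z₂)], p(x′,z_{n_s}).

Rename the variables of the rules apart. The template of q_D consists of all heads, and its pattern of all bodies.

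Only rule 2 is unguarded. Rule 8 justifies each step separately, and rule 2 connects the pieces into one walk of head 2.

Let σ_i say that every Start-node has a play that makes i moves or succeeds earlier.

**Proposition 1.** *Each σ_i is expressible as a shape without inverse roles. For q_D and any graph G, the following are equivalent: (i) G satisfies Th; (ii) G satisfies every σ_i; (iii) every Start-node of G has a successful play.*

**Proposition 2.** *For q_D, the empty schema is optimal iff T(D) is empty. An optimal schema exists iff T(D) is finite.*

## 5 Describing Executions of Guarded Pipelines

Fix an instance with a guarded pipeline. We construct an MSO sentence that defines the graphs satisfying Th, provided an optimal schema exists. The construction uses only the instance, not the unknown schema.

### 5.1 Tiles

An *expanded model* is a possibly infinite model of S_in with additional concept names. There is a name X_C interpreted as C for each subconcept C of S_in. There is also a name In, interpreted as a union of connected components of the output.

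Choose n ≥ 3 larger than the number of variables in each conjunctive query of the unfolded pipeline. A conjunctive query over the expanded vocabulary, with equalities and individual names, is *small* if it has fewer than n variables. The *colour* of a node is the set of small queries with at most one free variable that hold at it, up to renaming of variables.

**Definition 6 (Tile).** A *tile* consists of all named nodes and at most n other nodes of an expanded model. It records their colours, and the input and output assertions that hold among them in that model.

There are finitely many tiles up to isomorphism. They can be computed by Fact 1, using fresh constants for their nodes.

A *placement* of a tile in a graph G is a map h from the tile to G with two conditions, both concerning In-nodes only. First, h preserves their recorded output edges. Second, each has the same output concept names and the same individual name, if any, as its image.

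**Definition 7 (Safe Set).** A *position* is a pair (c,g) of a colour and a node of G. An *answer* at (c,g) is a tile with a node e of colour c and a placement h with h(e) = g. The position has two kinds of *challenges*.

1. Each query ψ ∈ c is a challenge. An answer meets it if ψ holds at e in the tile's input assertions.
2. If c contains In(x), each edge ρ(g,g′) of G is a challenge. An answer meets it if q derives ρ(e,e′) from the tile's input assertions for some e′ with h(e′) = g′.

A set W of positions is *safe* if each challenge of each of its members is met by an answer in which (colour of v, h(v)) ∈ W for all nodes v of the tile. A node g is *won* if some safe set contains a position (c,g) with In(x) ∈ c.

**Proposition 3.** *If all nodes of a graph are won, it satisfies Th. The converse holds for reduced graphs.*

Reducedness matters. In Example 2, a directed 4-cycle satisfies Th but admits no placement of a triangle.

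### 5.2 Cycles Are Needed Only in Small Blocks

**Definition 8 (Restricted Placement).** In a *marked graph*, some blocks are marked. Consider the connected components that the unnamed In-nodes of a tile form under the recorded output edges. A placement is *restricted* if, on each such component X sent to an unmarked block B, it factors into edge-preserving maps X → U → B, where U is a tree.

Let θ say that every node is won using restricted placements only.

We may take U to have at most n nodes. So θ is a computable MSO sentence, with one set variable per colour.

**Proposition 4.** *Let G be a marked graph.*

1. *If G satisfies θ, it satisfies Th.*
2. *If G is reduced, satisfies Th, and all its unmarked blocks have girth greater than n, then it satisfies θ.*
3. *The truth of θ is unchanged by replacing an unmarked block by a bisimilar one, or by adding or removing a duplicate of an unmarked block.*

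Let m be the quantifier rank of θ and u the number of colours. Put N = 2^(u+t(m)). The next proposition is the central step.

**Proposition 5.** *Suppose an optimal schema exists. Let G be a reduced graph satisfying Th in which exactly the blocks with at most N nodes are marked. Then G satisfies θ.*

For a graph G, form G♭ as follows. Replace each block whose reduct has at most N nodes by that reduct, keep one copy of each such reduct, and mark these blocks.

**Corollary 2.** *One can compute an MSO sentence θ♭ that holds in G iff θ holds in G♭. Every graph satisfying θ♭ satisfies Th. If an optimal schema exists, the converse also holds.*

## 6 Checking Whether an Optimal Schema Exists

An optimal schema has some unknown depth. We replace it by a computable parameter.

**Proposition 6.** *From an MSO sentence one can compute a number ℓ with the following property. If, for some k, the truth of the sentence in a graph depends only on the k-profile, then it depends only on the ℓ-profile.*

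**Proposition 7.** *For every ℓ, one can compute the set Π_ℓ of ℓ-profiles of the finite and infinite interpretations satisfying Th. Each of them is the profile of a graph satisfying Th.*

**Proposition 8.** *It is decidable whether some graph with ℓ-profile in Π_ℓ violates θ♭.*

> **Algorithm 1: OutputShapes for guarded pipelines**
>
> 1. Compute θ♭, its number ℓ from Proposition 6, and Π_ℓ.
> 2. If a graph with ℓ-profile in Π_ℓ violates θ♭, report that no optimal schema exists.
> 3. Otherwise, enumerate the finite subsets of Th. Return the first one whose models all have their ℓ-profile in Π_ℓ.

## 7 Related Work

The problem comes from Seifer et al. [17], who later extended their sound inference method to property graphs [18]. Boneva et al. [5] compute tightest target schemas for transformations defined by acyclic path queries. Their schemas consist of participation constraints, of which there are finitely many over a given vocabulary. For relational dependencies, Hull [7] showed that projections need not preserve finite specifiability.

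Uniform interpolation corresponds to queries that only copy predicates. Lutz and Wolter [12] decided its existence problem for ALC. They expected their method to extend to inverse roles, and noted that nominals require more work. A recent survey [9] states decidability for EL and ALC. Jung, Kołodziejski and Wolter [8] prove undecidability for uniform interpolants of single hybrid formulas, whereas Corollary 1 concerns consequences of a TBox over a fixed vocabulary. From [12] we take the view of consequences through bisimulation and the idea of pumping pairs of trees.

Several other ingredients are borrowed. Assembling models from tiles follows the tree-like model constructions for unary and guarded negation [6, 3]. Jung, Lutz, Pulcini and Wolter use functional bisimulations to handle cyclic data [10], and separately treat types that determine a whole bisimulation class [11]. Our small blocks play a related role. The exchange argument for Proposition 6 is inspired by the work of Place and Segoufin on locally testable tree languages [15].

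Lemma 1 is a version of the classical encoding of computations by two-head automata, whose undecidable problems go back to Rosenberg [16]. Benedikt et al. [4] also obtain undecidability from the structure created by a view's join, for the different problem of monotonic determinacy.

## 8 Concluding Remarks

Validity of a single output shape is decidable, but no algorithm collects the valid shapes into an optimal schema for all conjunctive queries. Some restriction or approximation is therefore unavoidable. Guardedness is a restriction under which the exact problem is solvable, and one unguarded atom already breaks this.

**Limitations.** We prove no elementary bound on the running time of Algorithm 1. Theorem 2 does not cover counting, property paths or recursive shapes, nor hiding individual names of the input. The pattern of q_D is cyclic and disconnected.

**Future Work.** The exact complexity of the guarded case remains open, as does the status of unguarded queries with connected acyclic patterns.

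## A Structure of the Appendix

Appendix B proves Theorem 1. Appendix C proves Theorem 2 and Corollary 1. They can be read independently.

## B Proofs for Unguarded Queries

### B.1 Proof for Lemma 1

Assume that M is deterministic, has a one-way infinite tape, and does not start in a halting state. Encode a halting computation as

a^(w−1) b c₀ c₁ … c_f ⊣.

Here a and b are fresh letters, and w−1 is the number of cells that hold the input or are visited. Each c_i is a configuration on w−1 cells followed by #.

While head 1 reads a^(w−1) b, head 2 runs at speed 2 and checks that the first # is at position 2w. The heads are now w letters apart and continue at speed 1. With finite memory, D checks that c₀ is initial, that each c_{i+1} follows from c_i, that c_f halts, and that the last cell is used. Head 1 then proceeds to ⊣ and accepts. A failed check leads to rej.

So T(D) is the set of lengths of these encodings. Each halting input has exactly one encoding, which is longer than the input. ∎

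### B.2 Proof for Proposition 1

Once the letters read by both heads are fixed, the states are determined and the two walks are independent. Thus σ_i requires, at each Start-node, a finite disjunction of conjunctions of two path concepts. A step of head 1 is expressed by cleanness and ∃r.(…). A step of head 2 is expressed by ∀r.⊥ ⊔ ∃r.(…). Statements (ii) and (iii) are equivalent by König's lemma.

**(i) implies (ii).** We show that every output satisfies (iii), so that all σ_i belong to Th. If some rule body has no match, the output has no Start-node. Otherwise it is the union of the results of the rules.

From a Start-node we build a play. For its current configuration (s,x,z), we maintain that the input contains Q_s(x), and contains p(x,z) unless z = ∗. Initially this holds by rule 5. If x is not clean, the play has succeeded.

Suppose x is clean. It has an r-successor, so Live(x) holds. Its assertion Act(x) does not come from rule 6, which together with rule 4 would give Err(x). It does not come from rule 7, which would give x a Start-successor. So it comes from rule 8, and by rule 4 the transition used starts in s.

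The node x′ of this match is an r-successor of x, by rule 1. If z ≠ ∗ and Live(z) holds, rule 2 gives r(z,z₁). Otherwise the successor of z is ∗, and head 2 stays on ∗ from now on. The step to z₂ is handled in the same way using rule 1. By rules 3 and 4, the visited nodes show the required letters. This gives a move that preserves the invariant.

**(iii) implies (i).** Call a configuration *good* if it has a successful continuation. We construct an input whose elements are the nodes of G, the node ∗, and the good configurations (s,x,z) in which x is not a Start-node. Each Start-node g also serves as the configuration (s₀,g,g).

Let h fix the nodes and send (s,x,z) to x. Add the following assertions.

- Add e(a,b) if h(b) is a successor of h(a). Add Live(a) if h(a) has an r-successor in G.
- Add L_γ(a) if h(a) shows γ. Copy Act and Err from h(a).
- Add Q_{s₀}(∗) and p(∗,∗). Add Q_idle(g) for each node g of G without Start.
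- For a configuration a = (s,x,z), add Q_s(a) and p(a,z). If x has Err, add Q_idle(a). If x is clean, choose a move to a good configuration and add p′(a,z₁).

Finally, add a separate element with all concept names and all loops. Every rule body now has a match. Since the bodies are connected, this element has no other effect.

Consider the output on the elements that h sends into G. Rule 1 gives r(a,b) exactly when r(h(a),h(b)) holds in G, and rule 2 adds no further edge. No edge connects these elements to the others. By construction, a and h(a) agree on L_γ, Err and Start.

An element a can receive Act only if h(a) has it. In that case it does receive it:

- by rule 6, if a has Q_idle;
- by rule 7, if h(a) has no r-successor or has a Start-successor;
- by rule 8 otherwise, since a is then a configuration at a clean node.

So h is a bisimulation from a union of components of an output onto G. Hence G satisfies Th. ∎

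### B.3 Proof for Proposition 2

Take an infinite successor walk from a Start-node, and a word α shown along it after that node. Let both heads follow the walk and read α. The resulting *diagonal play* is successful unless D accepts α. If T(D) is empty, every graph therefore satisfies Th.

Suppose D accepts α in t steps. Let G_α be the r-path 0, 1, …, 2t. Give Act to every node, Start to node 0, and L_{α_i} to each node i ≥ 1 with α_i ≠ 0. The unique maximal play stops in acc at a clean node. So G_α violates Th, which proves the first claim.

Suppose T(D) is infinite, and let S ⊆ Th be a schema of depth k. Choose α as above with t > 2k. Removing Start from node 0 gives a graph satisfying Th. So does removing Act from node t. Every node of G_α has an unchanged radius-k neighbourhood in one of these two graphs. Hence G_α satisfies S, and S is not optimal.

Suppose all members of T(D) are at most i. We show that {σ_{i+1}} is optimal. Otherwise some Start-node has a play π of i+1 moves but no successful play. Extend the walk and the letters of head 1 in π to an infinite walk showing a word α. Its diagonal play fails, so D accepts α at some time t ≤ i. Thus α_t = ⊣.

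After t moves, π is therefore in acc or rej. Since π continues, the state is rej. From rej a move is available at every clean node, so π extends to a successful play. This is a contradiction. ∎

### B.4 Proof for Theorem 1

Finiteness of the domain of a Turing machine is Σ⁰₂-complete, and emptiness is Π⁰₁-complete [19]. Lemma 1 and Proposition 2 give the lower bounds. A schema is optimal iff it is contained in Th and entails every member of Th. By Section 3 this is a Π⁰₁ condition, which gives both upper bounds.

For (3), modify a machine so that it diverges on all nonempty inputs. Then T(D) is finite, so an optimal schema exists. That schema holds in all graphs iff the machine diverges on the empty input. Whether a schema holds in all graphs is decidable, also with number restrictions, because it amounts to concept unsatisfiability without a TBox. Computing the schema would thus decide halting.

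The proofs apply unchanged without inverse roles, since the σ_i use none.

**Number restrictions.** Strengthen cleanness by the conjunct ∀r.(≤1 r⁻.⊤). Add the following rules, for i ∈ {0,1}:

- Err(x) ← K₀(x), K₁(x).
- Act(x) ← Act(x), K_i(x), e(x,y), e(w,y), Live(w), K_{1−i}(w).

The second rule cannot fire at a clean node x. The first rule would force w ≠ x, so y would have two r-predecessors. Hence the proof that (i) implies (ii) is unchanged.

For the converse, choose one successful play for each Start-node. After its start, head 1 visits only nodes that lack Start and have exactly one predecessor. Tracing backwards shows that, over all chosen plays, head 1 visits no node twice.

We can thus omit the extra configuration elements. Each visited node serves as its own configuration, with the next move taken from its play. Unvisited nodes receive Q_idle. Assign K₀ and K₁ by 2-colouring a spanning forest of the graph that joins distinct nodes with a common r-successor. The new rule then supplies Act wherever only the new cleanness condition fails.

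The output is now G itself together with two separate one-node components. So Proposition 1 holds with number restrictions. The proof of Proposition 2 uses only Proposition 1 and the locality of shapes, and applies as before. ∎

## C Proofs for Guarded Pipelines

### C.1 Proof for Proposition 3

We begin with an observation. Let structures I₁ and I₂ share exactly the named nodes and a node a, possibly named, that has the same colour in both. Then a small query with parameters in I₁ holds in I₁ ∪ I₂ iff it holds in I₁, and symmetrically for I₂.

To see this, take a match in the union and collect the atoms not matched in I₁. Replace variables sent to shared nodes by the corresponding name, or by one free variable standing for a. The result is a small query true at a in I₂, and hence in I₁. Its match in I₁ replaces the part of the original match that lay outside I₁.

**Won nodes satisfy Th.** Let W be safe, with (c,g) ∈ W and In(x) ∈ c. Start with an answer at (c,g) whose positions lie in W. For each node a built so far and each challenge of its position, attach a fresh copy of an answer provided by safety. Identify its node e with a, and identify the named nodes. Let J be the union of all input assertions obtained in this way. The placements agree on shared In-nodes, and define a map h on all In-nodes.

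Form J⁺ in the same way from copies of the full expanded models from which the tiles were taken. By the observation, induction, and finiteness of matches, J⁺ preserves small queries on each of these models.

Since J ⊆ J⁺, every small unary or Boolean query true at a node of J belongs to its recorded colour. The converse holds by the first kind of challenge. So the recorded colours are the true colours in J. Induction on C now shows that X_C is the extension of C in J: for C = ∃ρ.C′, a colour contains X_C(x) iff it contains ∃y (ρ(x,y) ∧ X_{C′}(y)). Role inclusions hold tile by tile. Thus J satisfies S_in.

By guardedness, the ends of an output edge of J lie in a common tile. The edge also holds in the output of J⁺, so that tile records it. Consequently the In-nodes form a union of output components, and h preserves their edges, concept names and individual names. By the second kind of challenge, h is a bisimulation. Its image contains g, so Th holds at g.

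**The converse.** Let G be reduced and satisfy Th, and let g be a node. Every concept C true at g is satisfiable in an output, since otherwise C ⊑ ⊥ belongs to Th. By compactness, the result of q on some model of S_in has a node a satisfying the same concepts as g. Let In be the component of a.

As G is finite, the Hennessy–Milner argument shows that agreement on all concepts is a bisimulation between this component and that of g. As G is reduced, this bisimulation is a function h. Extend h arbitrarily to the other nodes.

The positions (colour of v, h(v)) form a safe set. Indeed, each challenge is witnessed by a match of a small query in the model, and this match together with v fits in a tile. So g is won. ∎

### C.2 Proof for Proposition 4

Claim 1 follows from Proposition 3. So does claim 2: a connected image with at most n nodes in a block of girth greater than n is a tree, so every placement is restricted.

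For claim 3, let f: G → G′ identify all bisimilar nodes of unmarked blocks. It suffices to show that θ has the same truth value in G and G′. The map f is surjective and preserves labels and edges. Every edge at f(g) lifts to an edge at g.

If W is safe in G, its image is safe in G′. Lift the challenge to G, answer it there, and compose the placement with f.

If W′ is safe in G′, its preimage is safe in G. Given a challenge at (c,g), answer its image in G′ and lift the placement as follows.

On named nodes and marked blocks, f is the identity. Nodes outside In can be lifted arbitrarily. Every other component factors through a tree, and a map from a tree lifts edge by edge from any prescribed lift of one node or one edge. We prescribe e ↦ g and, for an edge challenge, e′ ↦ g′. If g and g′ both lie in an unmarked block, then e and e′ map to the two ends of one tree edge, so both prescriptions can be met. ∎

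### C.3 Proof for Proposition 5

Passing to a cover removes short cycles, but taking the reduct brings them back. The following lemma prevents this.

**Lemma 2.** *Let A and B be non-bisimilar reduced finite blocks, each containing a cycle. Let C be obtained by gluing finite covers of A and B at one node. If both covers have sufficiently large girth, depending only on A, B and n, then the reduct of C has girth greater than n and at least |A| nodes.*

*Proof.* Choose j such that all nodes of the disjoint union A ⊔ B have different j-types. Let z be the glued node, and call a node *far* if its distance from z exceeds j+1. A far node has the (j+1)-type of its image in A ⊔ B. Both covers contain cycles, so large girth gives both of them nodes at large distance from z.

Let Z be the set of nodes whose (j+1)-type does not occur in A ⊔ B. It contains no far node. It is also nonempty. Otherwise, sending each node to the node of A ⊔ B with its (j+1)-type would preserve edges. The image would be connected and would meet both A and B, which is impossible.

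The distance d(x) from x to Z is invariant under bisimilarity. Since degrees are bounded, the number of nodes with d(x) ≤ 2j+3 is at most some b that is independent of the covers.

We claim that every bisimilarity class [x] of C has at most b nodes. This is clear if d(x) ≤ 2j+3. Otherwise choose a ρ-neighbour y with d(y) = d(x)−1. All members of [x] and [y] are far, so each of these classes lies in one fibre. Every member of [x] has a ρ-neighbour in [y]. All these edges lie above the same edge of A ⊔ B, so they define an injection from [x] to [y]. The claim follows by induction on d(x).

Suppose the reduct has a cycle of length at most n. Traverse it b times and lift this walk to C. The lift never immediately reverses an edge. It visits one class at least b+1 times, so it repeats a node. Thus C has a cycle of length at most bn. Every cycle of C lies in one of the covers, so large girth excludes this.

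Finally, take a node of the cover of A at distance greater than j+1+|A| from z. Within distance |A| of it there are far nodes above all nodes of A. They are pairwise non-bisimilar. ∎

*Proof of Proposition 5.* Let S be an optimal schema, of depth k. We use induction on the number of unmarked blocks of girth at most n. If there is none, apply Proposition 4(2). Otherwise let B be one, so that |B| > N.

Write G[A] for G with B replaced by the unmarked finite block A. Call A a *substitute* if G[A] satisfies Th and agrees with G on θ. Substitutes are closed under bisimilarity, by (O1) and Proposition 4(3).

It suffices to find a reduced substitute A with more than N nodes and girth greater than n. The induction hypothesis then applies to G[A], after deleting A if it duplicates another block. Such a block would be unmarked because of its size.

**Step 1: A family of substitutes.** Let W be the union of all safe sets of G, with unrestricted placements. It is safe. The *kind* of a node x of B consists of two sets:

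- the colours c with (c,x) ∈ W;
- the m-theories of the finite pointed blocks whose root is bisimilar to x.

There are at most N kinds, and nodes of equal kind have equal labels. A *cactus* is built from an initial copy of B by finitely often gluing on a fresh copy of B at nodes of equal kind. Its nodes inherit their kinds. We show that every cactus A is a substitute.

The graph G[A] is a union of copies of G, one for each copy of B. The copies of W agree on shared nodes. Each challenge lies in one copy of G and can be answered there. By Proposition 3, all nodes of G are won. So all nodes of G[A] are won, and G[A] satisfies Th.

Next we claim that, for x in the initial copy, (A,x) has the m-theory of a pointed block whose root is bisimilar to x in B. Use induction on the number of copies. The cactus consists of its initial copy and smaller cacti (A′,y′), each glued at a node y of the same kind as y′. By induction and equality of kinds, (A′,y′) has the m-theory of a pointed block whose root is bisimilar to y in B. Replace each (A′,y′) by such a block. Fact 2 and (O2) prove the claim.

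By the claim, Fact 2 and Proposition 4(3), G[A] agrees with G on θ.

**Step 2: The family has infinitely many bisimilarity classes.** Let K be the block obtained from B by identifying nodes of equal kind. For each j, we build a cactus that realizes both a j-type of B and a j-type of K.

Fix two distinct nodes of B. Form a chain of copies of B, gluing consecutive copies alternately at the first and at the second of these nodes. By (O2), the chain is bisimilar to B. Make it long enough to contain nodes x and y at distance greater than 2j.

For i = 0, …, j−1 in turn, process every node v at distance i from x. For each node v′ of B of the same kind as v, glue a copy of (B,v′) to v. New nodes have distance greater than i from x, and old distances are unchanged.

The map to K that sends each node to its kind preserves labels and edges. At all nodes of distance less than j from x, it now also lifts all edges. So x has a j-type of K. The radius-j neighbourhood of y is untouched, so y has a j-type of B.

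Suppose these cacti had only finitely many reducts. Then one reduct would realize j-types of both B and K for arbitrarily large j. As all three blocks are finite, it would be bisimilar to both. Since B is reduced, this gives |B| ≤ |K| ≤ N, a contradiction.

**Step 3: Removing short cycles.** We now have infinitely many pairwise non-bisimilar reduced substitutes with more than N nodes. If one is acyclic, we are done.

Otherwise choose A₁, …, A_M among them that all realize the same set of k-types, where M exceeds t(m) times the number of k-types. By Fact 3, choose covers Â_i whose girth is large enough for Lemma 2 to apply to every pair. Choose a root in each cover. Two of the pointed covers, say Â₁ and Â₂, have the same m-theory and roots of the same k-type. Let C be obtained by gluing them at their roots.

By (O2), G[C] has the k-profile of G[A₁]. So it satisfies S, and hence Th. By Fact 2, θ is unaffected if the part Â₂ of C is replaced by a second copy of Â₁. The resulting block is bisimilar to A₁. Thus C is a substitute, and by Lemma 2 its reduct is as required. ∎

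### C.4 Proof for Corollary 2

There are finitely many reduced blocks with at most N nodes. Bisimilarity to a given node of such a block is definable in MSO. The sentence θ♭ guesses one representative for each of these classes that occurs. It evaluates θ on the representatives, the named nodes and the remaining blocks. The representatives are treated as marked, and their edges are read from the fixed blocks.

The graphs G and G♭ have the same profiles. So θ♭ implies Th, by Proposition 4(1) and (O1).

Conversely, suppose an optimal schema exists and G satisfies Th. Reduce the unmarked part of G♭. The result satisfies θ by Proposition 5. By Proposition 4(3), so does G♭. ∎

### C.5 Proof for Proposition 6

Let 𝒞 be the class of graphs defined by the sentence, and let m′ be its quantifier rank. Put κ = t(m′)² and ℓ = κ+1. Assume that membership in 𝒞 depends only on the k-profile. We may assume k > ℓ.

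Two pointed blocks with equal root labels are *interchangeable* if gluing either of them to any suitable node of any graph gives the same membership in 𝒞. By Fact 2, this equivalence has at most t(m′) classes.

A *star* is a root joined by one edge each to the roots of zero or more disjoint pointed blocks, its *branches*. Replacing a branch by an interchangeable one preserves the class of the star. So does duplicating a branch, since this changes no profile in any context.

**Step 1: Pumping.** Write X ≈₀ X′ if the roots have equal labels. Write X ≈_{i+1} X′ if, in addition, both are stars and every branch of either has a ≈_i-related branch along the same role in the other. Let R_i be the set of pairs of classes of ≈_i-related blocks. Then R₀ ⊇ R₁ ⊇ ⋯.

Suppose R_i = R_{i+1} and X ≈_{i+1} X′. Duplicate branches until they can be matched bijectively. Replace each matched pair by a ≈_{i+1}-related pair from the same classes. The new stars are ≈_{i+2}-related and have the classes of X and X′. So R_{i+1} = R_{i+2}. As R₀ has at most κ members, it follows that R_κ = R_k.

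**Step 2: Exchange.** Fix a role ρ, and write X–Y for the block that joins the roots of X and Y by a ρ-edge. We claim the following.

> If X ≈_κ X′ and Y ≈_κ Y′, and a graph has separate blocks X–Y and X′–Y′, then adding the block X–Y′ does not change membership in 𝒞.

By Step 1, we may replace both pairs, in all their occurrences, by interchangeable pairs related by ≈_k. A node of X then has the same k-type in X–Y′ as in X–Y. Indeed, steps down into Y or Y′ are matched using ≈_k, and steps back up retrace the matched paths. Likewise, a node of Y′ has the same k-type in X–Y′ as in X′–Y′. So the added block leaves the k-profile unchanged, which proves the claim.

**Step 3: Descent.** Let j ≥ ℓ, and suppose membership depends only on the (j+1)-profile. We show that it depends only on the j-profile. Descending from k to ℓ then finishes the proof.

Let G be a graph, and let b be an unnamed node of any graph with the same j-profile. It suffices to add blocks to G so that the (j+1)-type of b occurs, without changing membership or the j-profile. Doing this for all such types extends any two graphs with this j-profile to graphs with the same (j+1)-profile.

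For an unnamed node x of G, let U_i(x) be the tree of all walks of length at most i from x in its block. At each walk of length i, glue on a copy of the block at the walk's endpoint. Every node of U_i(x) is bisimilar to its original. By induction on s, if x ≡_s y and i, i′ ≥ s, then U_i(x) ≈_s U_{i′}(y). Write U(x) for U_κ(x).

Choose a in G with a ≡_j b. List, twice each, all triples (ρ_i, a_i, b_i) such that a_i and b_i are ρ_i-neighbours of a and b in their blocks and a_i ≡_{j−1} b_i. Every edge at a or b within these blocks occurs in the list. Choose c_i in G with c_i ≡_j b_i. Then c_i has a ρ_i⁻-neighbour d_i with d_i ≡_{j−1} b.

Let Z_i be the star whose root has the label of b and whose p-th branch, along ρ_p, is U(c_p) for p ≤ i and U(a_p) for p > i. In every Z_i, the root has the j-type of b, and each other node has the j-type of its original. This follows by induction on the depth of the type. The only point to check is the extra edge at a branch root, and its original already has a corresponding neighbour with the (j−1)-type of b. In the last star, the root therefore has the (j+1)-type of b.

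The star Z₀ is bisimilar to the block of a, so it can be added. Suppose Z_{i−1} has been added. Write it as X–Y, where Y = U(a_i) is its i-th branch. Put X′ = U(d_i) and Y′ = U(c_i). The block X′–Y′ is bisimilar to the block of c_i, so it can also be added.

Since j−1 ≥ κ, we have Y ≈_κ Y′. We also have X ≈_κ X′. The branches of both unravel nodes with exactly the roles and (κ−1)-types of the neighbours of b. For X, this uses that every triple was listed twice. By Step 2, we can add X–Y′ = Z_i. None of these additions changes the j-profile. ∎

### C.6 Proof for Proposition 7

A *fragment* is the In-part of the output of an expanded model. Its profile is defined as before, with the core restricted to the names it contains. That a fragment has a given ℓ-profile is a GNFO condition on the expanded model. By Fact 1, the ℓ-profiles of fragments are computable, and each belongs to a finite fragment.

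Consider nonempty disjoint unions of finitely many finite fragments in which every name of O occurs exactly once. Such a union is a graph satisfying Th, because concepts are evaluated within components. The set of ℓ-profiles of these unions is computable.

Conversely, let H be any interpretation satisfying Th. Choose finitely many of its components that together contain all named nodes and all its ℓ-types. Pick a node g in each. As in C.1, compactness gives a node in the output of an expanded model that satisfies the same concepts as g.

For every i and every concept C, the existence of a C-node within distance i is expressible by a concept. So the component of this output node contains the same names and has the same ℓ-profile as the component of g. Replace each of these components by a finite fragment with its profile. Their disjoint union has the ℓ-profile of H. ∎

### C.7 Proof for Proposition 8

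Since G and G♭ have the same profiles, we must decide whether some marked graph satisfies four conditions.

1. Its ℓ-profile lies in Π_ℓ.
2. Its marked blocks are reduced, pairwise non-bisimilar, and have at most N nodes.
3. No unmarked block is bisimilar to a block with at most N nodes.
4. It violates θ.

There are finitely many choices for the core and the marked part. Fix one. The case without unmarked blocks can be checked directly. Otherwise, regard the unmarked part as a finite structure with labels as unary predicates. We express conditions 1, 3 and 4 over this structure in GNFP.

Condition 1 is a Boolean combination of statements that an ℓ-type occurs. For condition 3, bisimilarity to the nodes of a fixed block is a simultaneous monadic greatest fixpoint.

For condition 4, the largest safe set for restricted placements is also a simultaneous greatest fixpoint. It has one unary variable per colour. It also has one truth value per position on a fixed node, which a unary variable can simulate.

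The existence of an answer is a finite disjunction over tiles, assignments to fixed nodes, and factoring trees. Each disjunct is existential, is positive in the fixpoint variables, and negates only unary label atoms. A formula with two free variables is negated only for edge challenges inside unmarked blocks, in the form

¬∃g′ (ρ(g,g′) ∧ ¬answer(g,g′)).

This negation is guarded by ρ(g,g′).

Simultaneous fixpoints can be rewritten as nested ones. We obtain a GNFP sentence without constants, whose finite satisfiability is decidable by Fact 1. ∎

### C.8 Proof for Theorem 2 and Corollary 1

Steps 1 and 2 of Algorithm 1 are effective, by Corollary 2 and Propositions 6–8. Each test in step 3 is decidable by Fact 1.

Suppose an optimal schema exists, of depth k. By Corollary 2, θ♭ defines exactly the graphs that satisfy it. By (O1), the truth of θ♭ depends only on the k-profile. By Proposition 6, it depends only on the ℓ-profile. By Proposition 7, each profile in Π_ℓ belongs to a graph satisfying Th, and hence θ♭. So step 2 finds no violating graph.

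Conversely, suppose step 2 finds none. Then every graph with ℓ-profile in Π_ℓ satisfies θ♭, and hence Th. Having an ℓ-profile in Π_ℓ is a first-order condition that holds in all models of Th, including the infinite ones. By compactness, some finite subset of Th entails it, so step 3 terminates. Every graph satisfying the returned schema has its profile in Π_ℓ and therefore satisfies Th. The schema is optimal. This proves Theorem 2.

For Corollary 1, take the TBox as S_in, let O be the individual names of the given vocabulary, and let q copy its concept and role names. This pipeline is guarded. By the finite model property, Th consists of the inclusions over that vocabulary that the TBox entails, and the optimal schemas are exactly its uniform interpolants. ∎
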